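\documentclass[review]{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{An approximate Lax--Hopf formula and the locality of capacity for Markovian road sections in tandem with concave demand and supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a road made of any number of finite capacity Markovian queues in tandem. Cars pass from one section to the next at a rate equal to the minimum of the upstream demand and the downstream supply. The sections may all be different, provided that demands are nondecreasing and concave and supplies are nonincreasing and concave. We prove that the cumulative car counts obey a Lax--Hopf formula up to an error $O(\sqrt t\log t)$, from every initial state. The kernel of the formula is the mean discharge of a standing queue. We deduce that the stationary throughput is the smallest throughput of a sub-road of $\ell$ sections, up to an error $O(\ell^{-1/2}\log\ell)$. The constants depend only on two parameters of the individual sections, and not on their number. For identical sections we obtain the first order traffic model with a concave effective fundamental diagram, with an error bound. For quadratic diagrams with a common even storage capacity $c$ and unconstrained ends, the relative loss of flow capacity is of order $c^{-2/3}$ for roads of every length.
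\end{abstract}

\begin{keyword}
Traffic flow modeling \sep finite queuing systems \sep state dependent queues \sep Lax--Hopf formula \sep throughput.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Random fluctuations leave a road section short of cars at some times and short of space at others. Both effects spread to the neighboring sections, so the flow that a road can sustain depends, in principle, on all its sections at once.

The deterministic Lighthill--Whitham--Richards (LWR) model~\cite{LW,Ri} with a concave fundamental diagram is governed by two simple rules. First, the cumulative count of cars at a given place and time is a minimum of bounds, each issued from one point of the data. This is the Lax--Hopf formula, known in traffic theory through the work of Newell and Daganzo~\cite{Ne,Da05}. Second, the capacity of a road is the minimum of its local capacities.

Guerouahane, Aissani, Farhi and Bouallouche-Medjkoune~\cite{GAFB} introduced the demand and supply functions of the LWR model into the $M/G/c/c$ state dependent queuing model. They approximated two sections in tandem by a fixed point method, and left longer series for future work. For a long series, the exact Markov chain has exponentially many states and, in general, no product form.

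We show that both rules survive in this chain, with errors that do not grow with the length of the road. We assume exponential service times and monotone concave demand and supply functions, which may vary arbitrarily from one section to the next. Our results are the following.
\begin{itemize}
\item From any initial state, the mean count at time $t$ is given by a Lax--Hopf formula, up to $O(\sqrt t\log t)$ cars (Theorem~\ref{thm-lh}).
\item The stationary throughput is the smallest local queue discharge rate over a time $t$, up to $O(t^{-1/2}\log t)$. It is also the smallest throughput of a sub-road of $\ell$ sections, up to $O(\ell^{-1/2}\log\ell)$ (Theorem~\ref{thm-cap}).
\item An infinite road of identical sections follows the LWR model for a concave effective diagram, up to $O(\sqrt t\log t)$ cars (Theorem~\ref{thm-lwr}). For the quadratic diagram of~\cite{GAFB}, with an even storage capacity $c$, the effective capacity lies below the nominal one by a fraction of order $c^{-2/3}$ (Theorem~\ref{thm-quad}).
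\end{itemize}
The implied constants in the first two items, and in Theorem~\ref{thm-lwr}, depend only on the two parameters~\eqref{nu} below. The assumptions cover the open and constrained sections of~\cite{GAFB}. They exclude its closed section, whose outflow is not monotone in its occupancy.

Section~2 discusses earlier work. Section~3 describes the model, and Section~4 states the results. Section~5 lists some open questions. The proofs are in the appendices.

\section{Literature review}

Demand and supply functions come from the Godunov scheme and the cell transmission model~\cite{Da94,Le}. State dependent queues were applied to road links in~\cite{JS}. Networks of finite queues are usually evaluated by decomposition into small subsystems~\cite{Ge,KS,OB}, and the method of~\cite{GAFB} is of this kind. The accuracy of these methods is assessed numerically. Fluid and diffusion approximations of a Markovian cell transmission model are developed in~\cite{MS}. They concern a fixed number of cells, each holding many cars.

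In probability theory, our chain is a misanthrope process~\cite{Co}. Suppose that the rates are constant except for starving and blocking. Then an exact pathwise minimum formula holds, namely Sepp\"al\"ainen's envelope property~\cite{Se}, and long lines can be studied by last passage percolation~\cite{Se,Ma}. This is the closest earlier work, but the exact formula is lost when the rates depend on the occupancies. For general monotone rates on a homogeneous line, a hydrodynamic limit is proved in~\cite{BGRS}, with a Lipschitz flux and without a rate of convergence. For disordered exclusion processes, the idea that one bottleneck determines the current is studied as an approximation in~\cite{GS}. To our knowledge, neither a Lax--Hopf formula nor an error bound for sub-roads, uniform in the length, was known for heterogeneous lines with general concave state dependent rates.

Our proofs borrow two ideas. Concavity properties of queues with blocking were obtained by coupling several copies of the system in~\cite{SY,AT,MeS}. Theorem~\ref{thm-conc} uses this method, and is related to the microscopic concavity of~\cite{BKS}. The proof of Theorem~\ref{thm-min} averages over the position of a shock. It is a stochastic counterpart of Kuznetsov's estimate~\cite{Ku}, which balances a smoothing width against numerical viscosity.

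\section{The state dependent model with demand and supply}

The road has sections $1,\dots,N$. Section $i$ holds $n_i\in\{0,\dots,c_i\}$ cars, where $c_i\ge1$. Throughout the paper we assume the following.
\begin{itemize}
\item The demand $\Delta_i$ is nondecreasing and concave, with $\Delta_i(0)=0<\Delta_i(1)$.
\item The supply $\Sigma_i$ is nonincreasing and concave, with $\Sigma_i(c_i)=0<\Sigma_i(c_i-1)$.
\end{itemize}
The boundaries of the sections are called \emph{gates} and are numbered $0,\dots,N$. A car crosses gate $x$, from section $x$ to section $x+1$, at rate
\begin{equation}\label{rate}
r_x=\min\big(\Delta_x(n_x),\Sigma_{x+1}(n_{x+1})\big).
\end{equation}
Here $\Delta_0\equiv\lambda$ is the arrival rate and $\Sigma_{N+1}\equiv\mu$ is the exit supply, with $\lambda,\mu\in(0,\infty]$. This defines an irreducible Markov chain. Its throughput $\theta$ is the stationary mean of $r_x$, which does not depend on $x$.

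A concave fundamental diagram $q$ gives $\Delta(n)=\max_{k\le n}q(k)$ and $\Sigma(n)=\max_{k\ge n}q(k)$. If $q(c)>0$, we reset $\Sigma(c)$ to $0$, which preserves concavity. An entrance that accepts every arrival until the first section is full corresponds to $\Sigma_1(n)=\lambda\one_{n<c_1}$.

Our estimates involve the two parameters
\begin{equation}\label{nu}
\nu=\max_i\sum_{n=0}^{c_i}\big(\Delta_i(c_i)-\Delta_i(n)+\Sigma_i(0)-\Sigma_i(n)\big),
\qquad
\kappa=\max_i\max\big(\Delta_i(1),\Sigma_i(c_i-1)\big).
\end{equation}
For a diagram vanishing at $0$ and $c$, the sum equals $\sum_n(q_{\max}-q(n))$, the area above the diagram. The number $\kappa$ is the largest slope of a demand or supply function. All rates are at most $\nu$.

\subsection{Reformulation with cumulative counts}

A \emph{profile} is a vector $h\in\Z^{\{0,\dots,N\}}$ such that $n_i(h):=h_{i-1}-h_i\in[0,c_i]$ for all $i$. The componentwise minimum $h\wedge h'$ of two profiles is a profile. A crossing of gate $x$ adds the unit vector $e^x$ to $h$. For $0\le i\le N+1$, put
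\[
a^i=e^0+\dots+e^{i-1},\qquad\text{so that}\quad e^x=a^{x+1}-a^x.\]
For $1\le i\le N$, adding $a^i$ puts one more car in section $i$. The vectors $a^0=0$ and $a^{N+1}=(1,\dots,1)$ do not change the occupancies.

Attach to each gate an independent unit Poisson process on $[0,\infty)\times(0,\nu]$. A point $(s,u)$ of gate $x$ causes a crossing at time $s$ if $u\le r_x$. We write $H(t;h)$ for the profile at time $t$ started from $h$, using the same points for all $h$. The following properties are standard.
\begin{enumerate}
\item[(M1)] $H(t;h+k)=H(t;h)+k$ for $k\in\Z$, and $h\le h'$ implies $H(t;h)\le H(t;h')$.
\item[(M2)] $n(h)\le n(h')$ implies $n(H(t;h))\le n(H(t;h'))$.
\end{enumerate}
Indeed, if $h\le h'$ and $h_x=h'_x$, then $r_x(h)\le r_x(h')$, which gives (M1). If $n\le n'$, a crossing of $x$ in $n$ alone requires $n_{x+1}<n'_{x+1}$, and a crossing in $n'$ alone requires $n_x<n'_x$. This gives (M2). The same construction applies to a road indexed by $\Z$ with $\nu<\infty$.

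\subsection{Standing queues and open sub-roads}

The \emph{standing queue} at gate $y$ is the state in which all sections upstream of $y$ are full and all others are empty. Its profile is $w^y_x=\sum_{x<i\le y}c_i$, which vanishes for $x\ge y$. We put
\[
W_t(y,x)=\E H_x(t;w^y).
\]
Thus $W_t(x,x)$ is the mean number of cars that pass a signal at $x$ during a green period of length $t$, starting from a full queue and an empty road downstream.

For $0\le a<b\le N$, the \emph{open sub-road} $J=[a,b]$ consists of the gates $a,\dots,b$ and the sections between them. It has infinite upstream demand if $a>0$, and infinite downstream supply if $b<N$. Otherwise it keeps $\lambda$, respectively $\mu$. We denote its quantities by $H^J$, $W^J$ and $\theta(J)$. Opening an end can only raise the rate of that end. Hence the argument for (M1) gives
\begin{equation}\label{open}
H_x(t;h)\le H^J_x(t;h)\quad(x\in J),\qquad \theta\le\theta(J).
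\end{equation}

\section{Road sections in tandem}

The letter $C$ denotes an absolute constant, whose value may change between occurrences. We write
\[
\varepsilon(t)=\sqrt{\nu t}\,\log(2+\kappa t).
\]

\subsection{A minimum principle}

The first result says that an additional car contributes less to future counts when the road is more loaded.

\begin{theorem}\label{thm-conc}
Fix $x$ and $t$, and let $f(h)=\E H_x(t;h)$. If $n(h)\le n(h')$ and $h'+a^i$ is a profile, then
\begin{equation}\label{conc}
f(h'+a^i)-f(h')\le f(h+a^i)-f(h).
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See \ref{appA}.

\medskip
In the LWR model with a concave diagram, the evolution commutes with taking minima. The next result bounds the failure of this property in the Markov chain, for two initial states with ordered occupancies.

\begin{theorem}\label{thm-min}
If $n(h^-)\le n(h^+)$, then for all $x$ and $t$ the random variable
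\[
Z=\min\big(H_x(t;h^-),H_x(t;h^+)\big)-H_x(t;h^-\wedge h^+)
\]
satisfies $Z\ge0$ and $\E Z^2\le2\nu t$.
\end{theorem}
\noindent\emph{Proof.} See \ref{appB}.

\subsection{The Lax--Hopf formula}

Every profile is a minimum of standing queues: $h=\min_y(h_y+w^y)$. This minimum can be arranged in a binary tree so that Theorem~\ref{thm-min} applies at every node.

\begin{theorem}\label{thm-lh}
On a finite road, or on a road indexed by $\Z$ with $\nu<\infty$, we have for all $h$, $x$ and $t>0$
\[
0\le\inf_y\big[h_y+W_t(y,x)\big]-\E H_x(t;h)\le C\varepsilon(t),
\qquad \Var H_x(t;h)\le\nu t.
\]
\end{theorem}
\noindent\emph{Proof.} See \ref{appC}.

\medskip
To this accuracy, the evolution from all $\prod_i(c_i+1)$ initial states is therefore determined by the $N+1$ standing queues.

\subsection{The stationary throughput}

Let $\theta^{(\ell)}$ be the minimum of $\theta(J)$ over the open sub-roads with at most $\ell$ sections.

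\begin{theorem}\label{thm-cap}
For every finite road, every $t>0$ and every integer $\ell\ge2$,
\begin{align}
0&\le\min_x\frac{W_t(x,x)}{t}-\theta\le C\sqrt{\frac{\nu}{t}}\,\log(2+\kappa t),\label{cut}\\
0&\le\theta^{(\ell)}-\theta\le C\sqrt{\frac{\nu\kappa}{\ell}}\,\log\ell.\label{win}
\end{align}
\end{theorem}
\noindent\emph{Proof.} See \ref{appD}.

\medskip
Inequality~\eqref{win} provides a decomposition method with a guaranteed error. One solves at most $N$ chains, each with at most $(\max_ic_i+1)^\ell$ states, and keeps the smallest throughput. No fixed point iteration is needed. For given $\nu$, $\kappa$ and accuracy, $\ell$ does not depend on $N$.

The order $\sqrt{\nu/t}$ in~\eqref{cut} cannot be improved: \ref{appD} gives examples, with $\nu$ and $\kappa$ fixed and $t$ arbitrarily large, where the difference is at least $\frac18\sqrt{\nu/t}$. We do not claim that the exponent in~\eqref{win} is optimal. It cannot exceed $1$, because $\ell$ sections with unit capacities and unit rates have throughput $\frac14+\frac3{8\ell+4}$~\cite{DEHP}.

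\subsection{The effective fundamental diagram}

A stated aim of~\cite{GAFB} is to reproduce the relationship between density and flow. The last two results describe the relationship that a long road actually follows.

\begin{theorem}\label{thm-lwr}
Consider a road indexed by $\Z$, with identical sections of capacity $c$. There is a concave function $Q$ on $[0,c]$ such that, for all $h$, $x$ and $t>0$,
\[
\Big|\E H_x(t;h)-\inf_{y\in\Z}\ \sup_{0\le\rho\le c}\big[h_y+tQ(\rho)-\rho(x-y)\big]\Big|\le C\varepsilon(t).
\]
The throughput of $N$ such sections with $\lambda=\mu=\infty$ tends to $\sup Q$ as $N\to\infty$.
\end{theorem}
\noindent\emph{Proof.} See \ref{appE}.

\medskip
The inf-sup is the Lax--Hopf formula for the LWR model with diagram $Q$, with the data taken at the gates. In general, $Q$ differs from the diagram used to define the rates.

\begin{theorem}\label{thm-quad}
Let $\lambda=\mu=\infty$ and $c_i=2m$ for all $i$. Let section $i$ have the quadratic diagram $n\mapsto q_{\max,i}\big(1-(n/m-1)^2\big)$, and put $q=\min_iq_{\max,i}$. Then, for all integers $N,m\ge1$,
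\[
\frac1{3+2.6\,m^{2/3}}\le1-\frac\theta q\le\frac54\,m^{-2/3}.
\]
\end{theorem}
\noindent\emph{Proof.} See \ref{appF}.

\medskip
This is the diagram of~\cite{GAFB}, where the jam occupancy $2m$ is written $c+1$. For these roads one computes $\nu\kappa\le2\max_iq_{\max,i}^2$. Thus the bound~\eqref{win} is uniform in $m$ as well as in $N$.

\section{Conclusion and future work}

For Markovian sections in tandem with monotone concave demand and supply, the discharge of standing queues approximately determines both the transient counts and the stationary throughput. The errors are independent of the length of the road, and the proofs need no formula for its stationary distribution.

Three questions remain open. The first is whether the error in~\eqref{win} is always $O(1/\ell)$. The second concerns general service time distributions and closed sections, for which our monotonicity arguments do not apply. The third concerns networks with merges and splits.

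\appendix

\section{Proof of Theorem~\ref{thm-conc}}\label{appA}

Write $\nabla_zf(h)=f(h+e^z)-f(h)$. The generator of $H$ is $\mathcal Lf=\sum_zr_z\nabla_zf$, where terms with $r_z=0$ are omitted. Call a \emph{square} any four profiles of the form
\[
(A,B,D,E)=(h,\ h+a^i,\ h+a^j,\ h+a^i+a^j),\qquad0\le i,j\le N+1.
\]
Let $\mathcal K$ be the set of nondecreasing functions $f$ such that $f(h+1)=f(h)+1$ and
\[
S_f:=f(B)+f(D)-f(A)-f(E)\ge0\quad\text{on every square.}
\]
If $i$ or $j$ belongs to $\{0,N+1\}$, then $S_f=0$ automatically. The function $h\mapsto h_x$ belongs to $\mathcal K$. Every $f\in\mathcal K$ satisfies~\eqref{conc}, as one sees by passing from $n(h)$ to $n(h')$ one car at a time.

We show that $T_zf=f+r_z\nabla_zf/(2\nu)$ belongs to $\mathcal K$ whenever $f$ does. This suffices. Indeed, $\mathcal K$ is convex and closed under pointwise limits, and $e^{t\mathcal L}$ is a Poisson mixture of the powers of $(N+1)^{-1}\sum_zT_z$.

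Monotonicity and the shift property of $T_zf$ follow as in (M1). Take a square with $1\le i,j\le N$. Let $r_A,r_B,r_D,r_E$ be the rates of gate $z$ in its four profiles, and put $\sigma=r_B+r_D-r_A-r_E$. We couple the four crossings as follows. A word lists the profiles in which the crossing occurs, and is followed by the rate of that joint move. Up to exchanging $i$ and $j$, the cases are exhaustive.
\[
\begin{array}{l|llll}
i\notin\{z,z+1\} & ABDE:\ r_A\wedge r_D & DE:\ (r_D-r_A)_+ & AB:\ (r_A-r_D)_+ & \\
i=j=z & ABDE:\ r_A & BE:\ r_B-r_A & DE:\ r_E-r_B & D:\ \sigma\\
i=j=z+1 & ABDE:\ r_E & AB:\ r_B-r_E & AD:\ r_A-r_B & D:\ \sigma\\
i=z,\ j=z+1 & ABDE:\ r_D & BE:\ r_E-r_D & AB:\ r_A-r_D & B:\ \sigma
\end{array}
\]
In the first row, $r_A=r_B$ and $r_D=r_E$. In every row, the four marginal rates are correct.

All entries other than $\sigma$ are nonnegative by monotonicity of the rates. In the second and third rows, $\sigma\ge0$ because~\eqref{rate} is concave in each occupancy. In the last row, $\sigma\ge0$ because
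\[
\min(u',v)+\min(u,v')\ge\min(u,v)+\min(u',v')\qquad\text{for }u'\ge u,\ v'\le v.
\]
Every move involves $B$ or $D$, so the total rate is at most $2\nu$.

We now use $e^z=a^{z+1}-a^z$ to identify the result of each move of positive rate.
\begin{itemize}
\item The move $ABDE$ gives a square with the same indices.
\item The moves $BE$ and $DE$ give a square with base $h$, in which one index $z$ has become $z+1$.
\item The moves $AB$ and $AD$ give a square with base $h+e^z$, in which one index $z+1$ has become $z$.
\item The moves $B$ and $D$ can only increase $S_f$, since $f$ is nondecreasing.
\end{itemize}
Thus $S_{T_zf}$ is an average of nonnegative numbers. \qed

\section{Proof of Theorem~\ref{thm-min}}\label{appB}

\paragraph{Step 1: a chain of profiles}
Let $u^-,u^+$ be any profiles with occupancies $n^-\le n^+$, and let $f\in\mathcal K$. The sequence $d_z=u^+_z-u^-_z$ is nonincreasing in $z$. For $k\in\Z$, put
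\[
g^k=(u^-+k)\wedge u^+,\qquad I_k=\#\{z:d_z\ge k\},\qquad p_k=f(g^k)-f(g^{k-1}).
\]
Then $g^k=g^{k-1}+a^{I_k}$, and $I_k$ is nonincreasing. In particular, $n(g^k)$ is nondecreasing in $k$, and $0\le p_k\le1$. By~\eqref{conc} and monotonicity,
\[
p_{k+1}\le f(g^{k-1}+a^{I_{k+1}})-f(g^{k-1})\le p_k.
\]

\paragraph{Step 2: the excess rates}
Let $u^-$ and $u^+$ evolve with the same Poisson points. Then $g^k_z$ increases by one at rate
\[
\tilde r^{\,k}_z=\begin{cases}
r_z(u^-)&\text{if }d_z>k,\\
r_z(u^-)\wedge r_z(u^+)&\text{if }d_z=k,\\
r_z(u^+)&\text{if }d_z<k.
\end{cases}
\]
We compare this with $r_z(g^k)$. The occupancy $n_i(g^k)$ equals $n_i^-$ for $k\le d_i$, and $n_i^+$ for $k\ge d_{i-1}$. Say that $k$ is \emph{inside} section $i$ if $d_i<k<d_{i-1}$. In that case $n_i(g^k)=n^-_i+k-d_i$.

If $d_z=k$, then $r_z(g^k)=\min(\Delta_z(n^-_z),\Sigma_{z+1}(n^+_{z+1}))=\tilde r^{\,k}_z$. If $d_z>k$, the two rates can differ only when $k$ is inside section $z+1$. If $d_z<k$, they can differ only when $k$ is inside section $z$. For $k$ inside section $i$, we have
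\begin{equation}\label{excess}
\begin{aligned}
0&\le\tilde r^{\,k}_{i-1}-r_{i-1}(g^k)\le\Sigma_i(0)-\Sigma_i(n_i(g^k)),\\
0&\le\tilde r^{\,k}_{i}-r_{i}(g^k)\le\Delta_i(c_i)-\Delta_i(n_i(g^k)).
\end{aligned}
\end{equation}
Distinct values of $k$ inside section $i$ give distinct values of $n_i(g^k)$. Hence, for each $i$, the excess rates~\eqref{excess} sum over $k$ to at most $\nu$.

\paragraph{Step 3: the effect of an excess crossing}
Let $k$ be inside section $i$, so that $I_k=I_{k+1}=i$. Put $k_0=d_i$, $k_1=d_{i-1}+1$ and $\omega_i=p_{k_0}-p_{k_1}$. We claim that
\begin{equation}\label{omega}
\nabla_zf(g^k)\le\omega_i\qquad\text{for }z\in\{i-1,i\},
\end{equation}
whenever $g^k+e^z$ is a profile.

For $z=i$, we have $g^k+e^i=g^{k-1}+a^{i+1}$ and $I_{k_0}\ge i+1$. By~\eqref{conc} and monotonicity,
\[
f(g^{k-1}+a^{i+1})-f(g^{k-1})\le f(g^{k_0-1}+a^{i+1})-f(g^{k_0-1})\le p_{k_0}.
\]
Thus $\nabla_if(g^k)\le p_{k_0}-p_k\le\omega_i$.

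For $z=i-1$, we have $g^k+e^{i-1}=g^{k+1}-a^{i-1}$ and $I_{k_1}\le i-1$. In the same way,
\[
f(g^{k+1})-f(g^{k+1}-a^{i-1})\ge f(g^{k_1})-f(g^{k_1}-a^{i-1})\ge p_{k_1}.
\]
Thus $\nabla_{i-1}f(g^k)\le p_{k+1}-p_{k_1}\le\omega_i$. This proves~\eqref{omega}.

Now $\omega_i=\sum_{k=d_i}^{d_{i-1}}(p_k-p_{k+1})$. An integer lies in at most two of the intervals $[d_i,d_{i-1}]$ that have positive length. The corresponding $\omega_i$ therefore sum to at most $2$. Together with Step~2, this gives
\begin{equation}\label{visc}
\sum_{k\in\Z}\sum_z\big(\tilde r^{\,k}_z-r_z(g^k)\big)\nabla_zf(g^k)\le2\nu,
\end{equation}
and all the terms are nonnegative.

\paragraph{Step 4: integration in time}
Take $u^\pm=H(s;h^\pm)$, whose occupancies are ordered by (M2), and write $g^k(s)$ for the resulting profiles. Take $f_s(h)=\E H_x(t-s;h)$, which belongs to $\mathcal K$. Put
\[
Z_k=g^k_x(t)-H_x(t;g^k(0)).
\]
Since $\partial_sf_s=-\mathcal Lf_s$, Dynkin's formula for the pair $(u^-,u^+)$ gives
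\[
\E Z_k=\E f_t(g^k(t))-f_0(g^k(0))
=\E\int_0^t\sum_z\big(\tilde r^{\,k}_z-r_z(g^k(s))\big)\nabla_zf_s(g^k(s))\,ds.
\]
By~\eqref{visc}, $\sum_k\E Z_k\le2\nu t$.

By (M1), each $Z_k$ is a nonnegative integer. Also by (M1), both terms in its definition increase by $0$ or $1$ when $k$ increases by one. Hence $Z_k\ge(Z_0-|k|)_+$, and so $\sum_kZ_k\ge Z_0^2$. Since $Z=Z_0$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm-lh}}\label{appC}

\begin{lemma}\label{lem-speed}
Let $L\ge12\kappa t$ be a positive integer, and let $J$ consist of the gates within distance $L$ of $x$. Then
\[
0\le\E H^J_x(t;h)-\E H_x(t;h)\le\sqrt{2\nu\kappa}\;t\,2^{-L}\le\sqrt{\nu t}.
\]
\end{lemma}

\begin{proof}
We have $\nu\ge\sum_{n\ge0}(\Delta_i(c_i)-\kappa n)_+\ge\Delta_i(c_i)^2/(2\kappa)$, and likewise for the supplies. So all rates are at most $\bar r=\sqrt{2\nu\kappa}$.

Put $\delta_y=H^J_y-H_y\ge0$. Then $\E\delta_y(s)\le\bar rt$ for $s\le t$. If $|y-x|<L$, gate $y$ has the same rate function in both systems, and
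\[
r_y(H^J)-r_y(H)\le\kappa\big[(\delta_{y-1}-\delta_y)_++(\delta_{y+1}-\delta_y)_+\big]\le\kappa(\delta_{y-1}+\delta_{y+1}).
\]
Terms beyond the ends of the road are omitted. Hence $U_j(s)=\max_{|y-x|\le j}\E\delta_y(s)$ satisfies $U_j(s)\le2\kappa\int_0^sU_{j+1}$ for $j<L$. It follows that
\[
U_0(t)\le\bar rt\,\frac{(2\kappa t)^L}{L!}\le\bar rt\,\Big(\frac{2e\kappa t}L\Big)^L\le\bar rt\,2^{-L}.
\]
The last inequality of the lemma follows from $2\kappa t\le L/6$.
\end{proof}

\begin{lemma}\label{lem-fluct}
The variable $X_x=\E H_x(t;h)-H_x(t;h)$ satisfies $\E X_x^2\le\nu t$. For every finite nonempty set $I$ of gates,
\[
\E\max_{x\in I}X_x\le\sqrt{2\nu t\log|I|}.
\]
\end{lemma}

\begin{proof}
First let the road be finite, and put $f_s(h)=\E H_x(t-s;h)$. By (M1), $0\le\nabla_zf_s\le1$. Since $\mathcal Lh_x=r_x$, and $\mathcal L$ commutes with its semigroup,
\[
\sum_zr_z(\nabla_zf_s)^2\le\mathcal Lf_s=e^{(t-s)\mathcal L}r_x\le\nu.
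\]
The martingale $f_s(H(s;h))$, $s\le t$, thus has nonnegative jumps and predictable quadratic variation at most $\nu t$. This gives the variance bound.

Using $e^{-u}-1+u\le u^2/2$ for $u\ge0$ in the exponential martingale, we also get $\E e^{\alpha X_x}\le e^{\alpha^2\nu t/2}$ for $\alpha>0$. Both bounds pass to infinite roads by Lemma~\ref{lem-speed}, with $L\to\infty$, and Fatou's lemma. Jensen's inequality then gives $\E\max_IX_x\le\alpha^{-1}\log|I|+\alpha\nu t/2$, and we optimize over $\alpha$.
\end{proof}

We turn to the theorem. Since $h\le h_y+w^y$, property (M1) gives $\E H_x(t;h)\le h_y+W_t(y,x)$ for every $y$.

For the opposite bound, first take a finite road. For an interval of gates $I=[a,b]$, put $h^I=\min_{y\in I}(h_y+w^y)$. In this profile, section $i$ is full if $i\le a$, holds $n_i(h)$ cars if $a<i\le b$, and is empty if $i>b$. Split $I$ into a left part $I'$ and a right part $I''$. Then
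\[
h^I=h^{I'}\wedge h^{I''},\qquad n(h^{I'})\le n(h^{I''}).
\]
For random variables $Y',Y''$ with variances at most $\nu t$, the identity $2\min(Y',Y'')=Y'+Y''-|Y'-Y''|$ gives
\[
\E\min(Y',Y'')\ge\min(\E Y',\E Y'')-\sqrt{\nu t}.
\]
Theorem~\ref{thm-min} and Lemma~\ref{lem-fluct} therefore yield
\[
\E H_x(t;h^I)\ge\min\big(\E H_x(t;h^{I'}),\E H_x(t;h^{I''})\big)-3\sqrt{\nu t}.
\]
Starting from $h^{[0,N]}=h$ and halving down to single gates, we obtain
\begin{equation}\label{logN}
\E H_x(t;h)\ge\min_y\big[h_y+W_t(y,x)\big]-3\lceil\log_2(N+1)\rceil\sqrt{\nu t}.
\end{equation}

For an arbitrary road, put $L=\lceil12\kappa t\rceil$ and apply~\eqref{logN} to the sub-road $J$ of Lemma~\ref{lem-speed}. Since $W^J\ge W$ by~\eqref{open}, we get
\begin{equation}\label{local}
\E H_x(t;h)\ge\min_{|y-x|\le L}\big[h_y+W_t(y,x)\big]-C\varepsilon(t).
\end{equation}
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm-cap}}\label{appD}

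Start the road in its stationary regime. The bound $h\le h_x+w^x$ gives $\theta t\le W_t(x,x)$. With~\eqref{open}, this proves the two left inequalities.

\paragraph{Step 1: a bound that depends on $N$}
Put $\gamma=\min_xW_t(x,x)$. We claim that
\begin{equation}\label{cutN}
\theta t\ge\gamma-C\sqrt{\nu t}\,\log(N+1).
\end{equation}
We may assume $\nu t\ge1$, since otherwise $\gamma\le\nu t\le\sqrt{\nu t}$.

Let $\rho_i(y)=W_t(y,i-1)-W_t(y,i)\in[0,c_i]$. This is the mean occupancy of section $i$ at time $t$, starting from the standing queue at $y$. By (M2), it is nondecreasing in $y$. Define a real vector $g$ by $g_0=0$ and $g_{i-1}-g_i=\rho_i(i)$. Then
\begin{align*}
W_t(y,x)-W_t(y,y)&=-\sum_{y<i\le x}\rho_i(y)\ge-\sum_{y<i\le x}\rho_i(i)=g_x-g_y&&(x\ge y),\\
W_t(y,x)-W_t(y,y)&=\sum_{x<i\le y}\rho_i(y)\ge\sum_{x<i\le y}\rho_i(i)=g_x-g_y&&(x\le y).
\end{align*}
Hence $g_y+W_t(y,x)\ge g_x+\gamma$ for all $x$ and $y$.

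The vector $b=\lfloor g\rfloor$ is a profile. By~\eqref{logN}, for every $x$,
\[
\E H_x(t;b)-b_x\ge\gamma-1-C\sqrt{\nu t}\,\log(N+1).
\]
By Lemma~\ref{lem-fluct}, the mean of $Y=\min_x(H_x(t;b)-b_x)$ satisfies a bound of the same form. Moreover, $H(t;b)\ge b+Y$. The Markov property and (M1) give, by induction, $\E H_x(kt;b)\ge b_x+k\,\E Y$. Dividing by $k$ and letting $k\to\infty$ gives $\theta t\ge\E Y$. This proves~\eqref{cutN}.

\paragraph{Step 2: proof of~\eqref{win}}
Let $L\ge1$, put $t=L/(12\kappa)$, and let $I$ be an open sub-road with at most $4L$ sections. By~\eqref{cutN} applied to $I$, some gate $x\in I$ satisfies
\[
t\,\theta(I)\ge W^I_t(x,x)-C\sqrt{\nu t}\,\log(4L+1).
\]
Let $J$ consist of the gates of $I$ within distance $L$ of $x$. It is an open sub-road of both $I$ and the original road, and it has at most $2L$ sections. Lemma~\ref{lem-speed}, applied in $I$, gives
\[
W^I_t(x,x)+\sqrt{\nu t}\ge W^J_t(x,x)\ge t\,\theta(J)\ge t\,\theta^{(2L)}.
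\]
Minimizing over $I$, we obtain
\[
\theta^{(4L)}\ge\theta^{(2L)}-C\sqrt{\nu\kappa/L}\,\log(4L+1).
\]
Sum this over $L=2^j\lfloor\ell/2\rfloor$, $j\ge0$. The errors add up to at most $C\sqrt{\nu\kappa/\ell}\,\log\ell$. Since $\theta^{(k)}$ is nonincreasing in $k$ and equals $\theta$ for $k\ge N$, inequality~\eqref{win} follows.

\paragraph{Step 3: proof of~\eqref{cut}}
Take $\ell=\lceil\kappa t\rceil+1$, and let $J$ attain $\theta^{(\ell)}$. By~\eqref{win}, $\theta t\ge\theta(J)t-C\varepsilon(t)$. By~\eqref{cutN} for $J$ and the inequality $W^J\ge W$, we have $\theta(J)t\ge\min_xW_t(x,x)-C\varepsilon(t)$. \qed

\paragraph{Sharpness of the order in~\eqref{cut}}
Take one section with $\Delta(n)=\one_{n>0}$, $\Sigma(n)=\one_{n<c}$ and $\lambda=\mu=\infty$. Then $\nu=2$, $\kappa=1$ and $\theta=1-1/(c+1)$.

Start from the empty state. The forward equations show that $\mathbb P(n(s)=j)$ remains nonincreasing in $j$, and that $\E[n(s)(n(s)+1)]\le2s$. Hence
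\[
\mathbb P(n(s)=c)\le\frac{6s}{c(c+1)(c+2)}.
\]
For $t=c(c+2)/6$, integration gives $W_t(0,0)/t\ge1-1/(2c+2)$. By symmetry, $W_t(1,1)=W_t(0,0)$. The difference in~\eqref{cut} is therefore at least $1/(2c+2)\ge\frac18\sqrt{\nu/t}$.

\section{Proof of Theorem~\ref{thm-lwr}}\label{appE}

By translation invariance, we may write $W_t(y,x)=W_t(x-y)$. The difference $W_t(j-1)-W_t(j)$ is the mean occupancy of section $0$, starting from the standing queue at $-j$. It lies in $[0,c]$, and it is nonincreasing in $j$ by (M2). So $W_t$ is convex, and
\begin{equation}\label{leg}
W_t(j)=\max_{0\le\rho\le c}\big[G_t(\rho)-\rho j\big],
\qquad\text{where}\quad G_t(\rho)=\inf_{j\in\Z}\big[W_t(j)+\rho j\big].
\end{equation}
The function $G_t$ is concave, and $0\le G_t\le\nu t$ on $[0,c]$.

The Markov property and the left inequality of Theorem~\ref{thm-lh} give $W_{s+t}(i+j)\le W_s(i)+W_t(j)$. Hence $G_{s+t}\le G_s+G_t$. By subadditivity, $Q=\lim_{t\to\infty}G_t/t$ exists and satisfies $tQ\le G_t$. It is concave, as a limit of concave functions.

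We next show that $G_t\le tQ+C\varepsilon(t)$. This is immediate if $\nu t<1$, so assume $\nu t\ge1$. Take the profile $b_y=\lfloor-\rho y\rfloor$. Theorem~\ref{thm-lh} gives, for all $s\ge t$,
\[
G_s(\rho)-C\varepsilon(s)\le\E H_y(s;b)+\rho y\le G_s(\rho).
\]
Put $L=\lceil12\kappa t\rceil$. We use the Markov property with~\eqref{local}, and then Lemma~\ref{lem-fluct}:
\begin{align*}
G_{2t}(\rho)\ge\E H_0(2t;b)
&\ge\E\min_{|y|\le L}\big[H_y(t;b)+W_t(-y)\big]-C\varepsilon(t)\\
&\ge\min_{|y|\le L}\big[\E H_y(t;b)+W_t(-y)\big]-C\varepsilon(t)
\ge2G_t(\rho)-C\varepsilon(t).
\end{align*}
Iterating gives
\[
G_t\le tQ+C\sum_{k\ge0}2^{-k}\varepsilon(2^kt)\le tQ+C\varepsilon(t).
\]
Inserting the two bounds on $G_t$ into~\eqref{leg}, and then into Theorem~\ref{thm-lh}, proves the first assertion.

In particular, $|W_t(0)-t\sup Q|\le C\varepsilon(t)$. A road of $N\ge2L$ sections with $\lambda=\mu=\infty$ is an open sub-road $I$ of the infinite road. By~\eqref{open}, and by Lemma~\ref{lem-speed} at a central gate of $I$,
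\[
W_t(0)\le\min_xW^I_t(x,x)\le W_t(0)+\sqrt{\nu t}.
\]
Then~\eqref{cut} gives $|\theta(I)-\sup Q|\le C\varepsilon(t)/t$. We let $N\to\infty$ and then $t\to\infty$. \qed

\section{Proof of Theorem~\ref{thm-quad}}\label{appF}

\paragraph{Lower bound on the loss}
By~\eqref{open}, $\theta$ is at most the throughput $\theta_1$ of a single open section with maximal flow $q$. Put $v_j=\prod_{0\le i<j}(1-i^2/m^2)$, so that $v_0=1$ and $v_{m+1}=0$. The stationary probability of each occupancy $m\pm j$ in that section is $v_j/V$, where $V=1+2\sum_{j=1}^mv_j$. Hence
\[
1-\frac{\theta_1}q=\frac1V\sum_{j=0}^m\frac{j^2}{m^2}\,v_j=\frac1V\sum_{j=0}^m(v_j-v_{j+1})=\frac1V.
\]
Since $v_j\le\exp(-(j-1)^3/(3m^2))$ for $j\ge1$, we have
\[
V\le3+2m^{2/3}\int_0^\infty e^{-u^3/3}\,du\le3+2.6\,m^{2/3}.
\]

\paragraph{Upper bound on the loss}
Start from $h_x=-mx$, and put $Y_x=H_x+mx$. Then $n_i-m=Y_{i-1}-Y_i$. Writing $y\sim x$ for adjacent gates, we have
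\[
r_x\ge q\Big(1-m^{-2}\sum_{y\sim x}(Y_x-Y_y)_+^2\Big).
\]
Fix $\alpha>0$ and put $\beta=4/(e\alpha m)^2$. Then $m^{-2}u_+^2\le\beta e^{\alpha u}$ for all real $u$. The functions $\Phi_x(t)=\E e^{-\alpha Y_x(t)}$ therefore satisfy $\Phi_x(0)=1$ and
\[
\Phi_x'=-(1-e^{-\alpha})\,\E\big[r_xe^{-\alpha Y_x}\big]
\le-q(1-e^{-\alpha})\Big(\Phi_x-\beta\sum_{y\sim x}\Phi_y\Big).
\]
The off-diagonal coefficients of this linear system are nonnegative. By comparison,
\[
\Phi_x(t)\le\exp\big(-q(1-e^{-\alpha})(1-2\beta)t\big).
\]
Jensen's inequality gives $\E Y_x(t)\ge-\alpha^{-1}\log\Phi_x(t)$. Dividing by $t$ and letting $t\to\infty$, we get
\[
\frac\theta q\ge\frac{1-e^{-\alpha}}\alpha\,(1-2\beta)\ge1-\frac\alpha2-\frac8{(e\alpha m)^2}.
\]
The choice $\alpha=\frac53m^{-2/3}$ gives $1-\theta/q\le\frac54m^{-2/3}$. \qed

\end{document}
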